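# Strong Stationarity for Optimal Control of Static Plasticity with Active Control Constraints and Nonsmooth Yield Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal control of static elastoplasticity with linear kinematic hardening is studied under convex pointwise constraints on the volume force. Local minimizers are shown to be strongly stationary, even where the constraints are active, in two situations. In the first, the dimension is two or three, the set of admissible forces is smooth (a ball, for instance), the yield set is any pressure-insensitive semialgebraic closed convex set containing zero, and hydrostatic pressure shortens the material in every direction. This covers the Tresca condition and the plasticity of cubic crystals. In the second, the dimension is arbitrary, the elasticity tensor is isotropic, the yield condition is that of von Mises, and the set of admissible forces has no vertex. For every set with a vertex there is a counterexample. The proof shows that oscillating forces convexify the linearized flow rule, although they may act in only some directions.

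## 1 Introduction

This paper concerns the optimal control of the following variational inequality (VI) of static elastoplasticity. Given loads $z=(f,g)$, the generalized stress $\Sigma\in\mathcal K$ and the displacement $u\in V$ solve

$$
\begin{aligned}
a(\Sigma,\Sigma'-\Sigma)+b(\Sigma'-\Sigma,u)&\ge0&&\text{for all }\Sigma'\in\mathcal K,\\
b(\Sigma,v)&=-\langle Lz,v\rangle&&\text{for all }v\in V.
\end{aligned}\tag{1.1}
$$

The notation is explained in Section 1.2.

For the von Mises condition and unconstrained loads, Herzog et al. [2012, Theorem 3.16] proved that local minimizers are C-stationary. This means that the multipliers $\theta$ and $\mu$, which belong to the yield condition and to the sign of the plastic multiplier, satisfy $\theta\mu\ge0$. Strong stationarity requires $\theta\ge0$ and $\mu\ge0$ separately on the biactive set, see Scheel and Scholtes [2000]. It excludes every first-order descent direction.

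It is instructive to recall how Mignot [1976] obtains strong stationarity for the obstacle problem.

1. The control-to-state map is directionally differentiable, so the directional derivative of the reduced objective is nonnegative at a minimizer (B-stationarity).
2. By density, this inequality extends to all right-hand sides in $H^{-1}(\Omega)$.
3. These right-hand sides move the two complementary variables independently, which yields both sign conditions.

Three features of our problem obstruct this argument.

- The flow rule is imposed on the strain. Since strains are compatible, even unconstrained loads cannot move the complementary variables independently.
- Where a control constraint is active, the force can be varied with both signs only in a proper subspace $E(x)\subset\mathbb R^d$, whose dependence on $x$ is merely measurable.
- At a corner of the yield surface, the active normals may be linearly dependent.

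We show that the effect of rapidly oscillating forces in $E(x)$ is to replace the linearized flow rule by its closed convex hull. This gives strong stationarity whenever almost every point at which the material law fails to be differentiable falls under a row of Table 1.1. In particular, a bound $|f|\le f_{\max}$ with $f_{\max}>0$ requires no constraint qualification for the materials in the second and third rows.

| $\dim E(x)$ | dimension $d$ | yield set | elasticity tensor |
|---|---|---|---|
| $d$ | $2,3$ | arbitrary | arbitrary |
| $d-1$ | $2,3$ | pressure-insensitive | $\mathbb C^{-1}I$ positive definite |
| $\ge1$ | $\ge2$ | von Mises | isotropic |
| $d$ | $\ge2$ | von Mises | arbitrary |

*Table 1.1. Cases covered, subject to the assumptions of Section 1.2.*

The closest earlier work is Herzog et al. [2013]. There B-stationarity is proved for the von Mises model, and strong stationarity for a modified problem with additional controls in the material law. For the same model, Betz and Meyer [2015] give second-order sufficient conditions, and de los Reyes et al. [2016] recover C-stationarity from the primal formulation. De los Reyes and Quiloango [2022] derive a strong stationarity system for a fluid with a related nonlinearity and unconstrained distributed control. For the obstacle problem, control constraints can destroy strong stationarity, see Wachsmuth [2014]. The weaker M-stationarity is established for a class of problems in Lebesgue spaces by Harder and Wachsmuth [2021].

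Several of our tools come from other fields. Wave cones and laminated laws belong to the homogenization theory of Murat and Tartar, see Tartar [2009]. Kirchheim and Kristensen [2016] showed by repeated blow-up that a positively one-homogeneous function which is convex along a spanning cone of directions has supporting hyperplanes at the points of that cone. Section 2.3 adapts their blow-up to sets. Further arguments are needed when $E(x)\ne\mathbb R^d$, because part of the equilibrium equation then survives as a nonlinear constraint. The use of characteristic classes to solve bilinear equations, as in Lemma A.1, goes back to Stiefel and Hopf.

Section 2 treats the lower-level problem and proves the convexity result, Theorem 2.9. Section 3 contains the main result, Theorem 3.3, its consequences for pointwise constraints, and the counterexample. Two auxiliary lemmas are proved in the appendix.

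### 1.1. The Optimal Control Problem

The controls are a volume force $f$ and a boundary traction $g$. We consider

$$
\text{Minimize } J(\Sigma,u,z)\quad\text{subject to (1.1) and } z=(f,g)\in U_{\rm ad}.\tag{P}
$$

The problem of Herzog et al. [2012] has $U_{\rm ad}=U$, the von Mises yield set, and

$$
J=\tfrac12\|u-u_d\|_{L^2}^2+\tfrac{\nu_1}2\|f\|_{L^2}^2+\tfrac{\nu_2}2\|g\|_{L^2}^2 .
$$

### 1.2. Notation and Standing Assumptions

*Spaces.* Let $\mathbb S$ be the space of symmetric $d\times d$ matrices. We write $a\odot\xi=\frac12(a\otimes\xi+\xi\otimes a)$, and $\tau^D$ is the deviatoric part of $\tau$. We set

$$
S=L^2(\Omega;\mathbb S),\quad V=\{v\in H^1(\Omega;\mathbb R^d):v=0\text{ on }\Gamma_D\},\quad U=L^2(\Omega;\mathbb R^d)\times L^2(\Gamma_N;\mathbb R^d).
$$

The symbols $(\cdot,\cdot)$ and $\|\cdot\|$ denote $L^2$ products and norms, and $\varepsilon(v)$ is the symmetric gradient.

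*Operators and forms.* For $\Sigma=(\sigma,\chi)$ and $\Sigma'=(\sigma',\chi')$ in $S^2$, let

$$
a(\Sigma,\Sigma')=(\mathbb C^{-1}\sigma,\sigma')+(\mathbb H^{-1}\chi,\chi'),\qquad b(\Sigma,v)=-(\sigma,\varepsilon(v)),
$$

and let $\langle Lz,v\rangle=(f,v)+(g,v)_{\Gamma_N}$. The admissible stresses are

$$
\mathcal K=\{\Sigma\in S^2:\sigma(x)+\chi(x)\in Y(x)\text{ a.e.}\}.
$$

The yield set $Y(x)$ is *pressure-insensitive* if $Y(x)+\mathbb RI=Y(x)$. The von Mises set is $\{s:\phi(s)\le0\}$, where $\phi(s)=(|s^D|^2-\tilde\sigma_0^2)/2$ and $\tilde\sigma_0>0$.

*Assumptions.*

1. $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded Lipschitz domain. Its boundary is the disjoint union of $\Gamma_N$ and a closed set $\Gamma_D$ of positive surface measure.
2. $\mathbb C^{-1},\mathbb H^{-1}\in L^\infty(\Omega;\mathcal L(\mathbb S))$ are symmetric and uniformly coercive.
3. $Y(x)\subset\mathbb S$ is closed, convex, contains $0$, and is measurable in $x$. The projection onto $Y(x)$ in the scalar product induced by $(\mathbb C(x)+\mathbb H(x))^{-1}$ is directionally differentiable.
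4. $J:S^2\times V\times U\to\mathbb R$ is Fréchet differentiable, and $U_{\rm ad}\subset U$ is convex.

The differentiability in (3) holds for every semialgebraic $Y(x)$. Indeed, the difference quotients are then bounded semialgebraic functions of one variable, and so they have one-sided limits. The von Mises, Hill, Tresca, Drucker–Prager and Mohr–Coulomb sets and all polyhedra are semialgebraic. Standard facts on measurable multifunctions are taken from Rockafellar and Wets [1998, Chapter 14].

## 2 Linearization and Lamination for the Lower-Level Problem

We first linearize (1.1). We then describe the material laws generated by oscillating forces, and prove that their graphs fill the convex hull of the linearized law.

### 2.1. The Material Law and its Derivative

For a strain $h\in\mathbb S$, consider the pointwise system

$$
\mathbb C^{-1}\sigma+p=h,\qquad \mathbb H^{-1}\chi+p=0,\qquad s=\sigma+\chi,\qquad p\in\mathcal N_{Y(x)}(s),\tag{2.1}
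$$

where $\mathcal N$ denotes the normal cone. Since $s=\mathbb Ch-(\mathbb C+\mathbb H)p$, the matrix $s$ is the projection of $\mathbb Ch$ from Assumption (3). Hence (2.1) defines a directionally differentiable map $\sigma=\hat\sigma_x(h)$, which is measurable in $x$ and vanishes at $0$.

Put $W=\mathbb S\times\mathbb S$, and call the first entry of an element of $W$ its *strain component*. The first three equations of (2.1) define a linear bijection $\Theta_x:(h,\sigma)\mapsto(s,p)$ of $W$. It maps the graph of $\hat\sigma_x$ onto that of $\mathcal N_{Y(x)}$. Both $\Theta_x$ and $\Theta_x^{-1}$ are bounded uniformly in $x$.

For $\alpha>0$, let $\mathcal M$ be the class of maps $G:\mathbb S\to\mathbb S$ such that

$$
(G(h)-G(h')):(h-h')\ge\alpha\big(|h-h'|^2+|G(h)-G(h')|^2\big)\quad\text{for all }h,h'.\tag{2.2}
$$

These maps are uniformly Lipschitz and uniformly strongly monotone. With the quadratic form $\omega(h,\tau)=h:\tau$, condition (2.2) reads $\omega(y-y')\ge\alpha|y-y'|^2$ for $y,y'\in\operatorname{gph}G$.

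**Lemma 2.1.** *There is $\alpha>0$ such that $\hat\sigma_x\in\mathcal M$ for almost all $x$.*

*Proof.* Differences of two solutions of (2.1) satisfy $\Delta s:\Delta p\ge0$. Therefore

$$
\Delta\sigma:\Delta h\ge\Delta\sigma:\mathbb C^{-1}\Delta\sigma+\Delta\chi:\mathbb H^{-1}\Delta\chi .
$$

The claim follows from $\Delta h=\mathbb C^{-1}\Delta\sigma-\mathbb H^{-1}\Delta\chi$. □

For given $u$, the solution of (2.1) with $h=\varepsilon(u)$ solves the first line of (1.1), and it is the only solution because $a$ is coercive. So (1.1) is equivalent to

$$
(\hat\sigma(\varepsilon(u)),\varepsilon(v))=\langle Lz,v\rangle\quad\text{for all }v\in V.
$$

By Korn's inequality this equation is strongly monotone and Lipschitz, hence uniquely solvable.

From now on we fix a control $z$ with its state $(\Sigma,u,s,p)$, and we define

$$
F_x=\hat\sigma_x'(\varepsilon(u)(x);\cdot),\qquad T(x)=\Theta_x(\operatorname{gph}F_x).
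$$

The map $F_x$ is positively homogeneous. It belongs to $\mathcal M$, being a limit of difference quotients. The set $T(x)$ is the contingent cone to $\operatorname{gph}\mathcal N_{Y(x)}$ at $(s(x),p(x))$. For $\ell\in V'$, let $v_\ell\in V$ be the unique solution of

$$
(F(\varepsilon(v_\ell)),\varepsilon(v))=\langle\ell,v\rangle\quad\text{for all }v\in V.\tag{2.3}
$$

It depends Lipschitz continuously on $\ell$.

**Lemma 2.2.** *The control-to-state map is directionally differentiable with values in $S^2\times V$. In the direction $\delta z$, we have $\delta u=v_{L\delta z}$, $\delta\sigma=F(\varepsilon(\delta u))$, $(\delta s,\delta p)=\Theta(\varepsilon(\delta u),\delta\sigma)$ and $\delta\chi=-\mathbb H\delta p$.*

*Proof.* Let $u_t$ belong to $z+t\delta z$. Strong monotonicity and dominated convergence give

$$
\alpha\|\varepsilon(u_t-u-t\delta u)\|\le\|\hat\sigma(\varepsilon(u+t\delta u))-\hat\sigma(\varepsilon(u))-tF(\varepsilon(\delta u))\|=o(t).
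$$

The remaining formulas follow from the Lipschitz continuity of $\hat\sigma_x$ and from (2.1). □

For the von Mises set, $p=\lambda s^D$ with $0\le\lambda\perp\phi(s)\le0$. The *biactive set* is $\mathcal B=\{\lambda=\phi(s)=0\}$. Since $\phi'(s)=s^D\ne0$ on the yield surface, $T(x)$ consists of the pairs $(\delta s,\lambda\,\delta s^D+\delta\lambda\,s^D)$ with

$$
\begin{cases}
\delta\lambda=0&\text{if }\phi(s)<0,\\
s^D:\delta s=0&\text{if }\lambda>0,\\
0\le\delta\lambda\ \perp\ s^D:\delta s\le0&\text{on }\mathcal B.
\end{cases}\tag{2.4}
$$

Thus $T(x)$ is a subspace outside $\mathcal B$. On $\mathcal B$, solving for $\delta\lambda$ gives

$$
F_x(h)=\mathbb Ch-\frac{\max\{0,q:h\}}{s^D:(\mathbb C+\mathbb H)s^D}\,q,\qquad q=\mathbb Cs^D.\tag{2.5}
$$

### 2.2. Laminated Laws

For a subspace $E\subset\mathbb R^d$ and $\xi\ne0$, let

$$
\Lambda_\xi=\{(a\odot\xi,\tau)\in W:a\in\mathbb R^d,\ \tau\xi\in E\},\qquad\Lambda=\bigcup_{\xi\ne0}\Lambda_\xi .
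$$

The subspace $\Lambda_\xi$ contains the possible jumps of strain and stress across a plane with normal $\xi$ that carries a force in $E$.

Let $G',G''\in\mathcal M$, $\beta\in(0,1)$, $\xi\ne0$ and $e\in E$. Given $h$, consider the equation

$$
\big[G'(h+(1-\beta)\,a\odot\xi)-G''(h-\beta\,a\odot\xi)\big]\xi=e .
$$

Its left-hand side is Lipschitz and strongly monotone in $a$, because $|a\odot\xi|^2\ge\frac12|a|^2|\xi|^2$. So it has a unique solution. Let $y'(h)\in\operatorname{gph}G'$ and $y''(h)\in\operatorname{gph}G''$ be the two corresponding points. The *laminate* $G$ is defined by

$$
(h,G(h))=\beta y'(h)+(1-\beta)y''(h),\qquad\text{and we have } y'(h)-y''(h)\in\Lambda_\xi.\tag{2.6}
$$

**Lemma 2.3.** *The laminate belongs to $\mathcal M$. It depends continuously on $(G',G'',\beta,\xi,e)$ with respect to pointwise convergence.*

*Proof.* Take differences for two values of $h$. Then $\Delta y'-\Delta y''=(a\odot\xi,\tau)$ with $\tau\xi=0$, so $\omega$ vanishes on this element. Consequently

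$$
\omega(\beta\Delta y'+(1-\beta)\Delta y'')=\beta\omega(\Delta y')+(1-\beta)\omega(\Delta y'')\ge\alpha|\beta\Delta y'+(1-\beta)\Delta y''|^2 .
$$

Continuity follows because the equation for $a$ is strongly monotone, locally uniformly in the parameters. □

**Definition 2.4.** A nonempty closed cone $K\subset W$ is *$E$-stable* if

- (K1) it contains the segment between any two of its points whose difference lies in $\Lambda$;
- (K2) it is a union of graphs of maps in $\mathcal M$.

Its *lineality space* is $N(K)=\{n\in W:K+\mathbb Rn=K\}$.

Property (K1) extends at once to differences in $\Lambda+N(K)$.

Now let $E(x)$ be a measurable field of subspaces, with orthogonal projections $P_{E(x)}$. Starting from $G_0=F_x$, form all iterated laminates with $\beta\in\mathbb Q\cap(0,1)$, $\xi\in\mathbb Q^d\setminus\{0\}$ and $e\in P_{E(x)}\mathbb Q^d$. Enumerate them, independently of $x$, so that $G_{n+1}(x,\cdot)$ is a laminate of two of $G_0(x,\cdot),\dots,G_n(x,\cdot)$. Each $G_n$, together with the points in (2.6), is bounded by $c_n(1+|h|)$. These maps are measurable in $x$, since $a$ is the limit of a fixed-point iteration. We set

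$$
K(x)=\operatorname{cl}\bigcup_{n\ge0}\operatorname{gph}G_n(x,\cdot).\tag{2.7}
$$

**Lemma 2.5.** *$K(x)$ is $E(x)$-stable, and $N(\operatorname{gph}F_x)\subset N(K(x))$.*

*Proof.* Let $\mathfrak F$ be the closure of $\{G_n(x,\cdot)\}$ under pointwise convergence. By the Arzelà–Ascoli theorem, $K(x)$ is the union of the graphs of $\mathfrak F$, which gives (K2).

By Lemma 2.3, $\mathfrak F$ is closed under lamination with arbitrary $\beta$, $\xi$ and $e\in E(x)$. If two points of $K(x)$ differ by $(a\odot\xi,\tau)\in\Lambda_\xi$, we laminate two graphs through them with $e=\tau\xi$. This gives (K1).

For $t>0$, the scaling $G\mapsto tG(\cdot/t)$ fixes $F_x$ and commutes with lamination if $e$ is replaced by $te$. So $K(x)$ is a cone. Finally, a translation that preserves two graphs also preserves the graph of their laminate. □

### 2.3. Convexity of Stable Cones

Up to and including Theorem 2.9, we assume $E\ne\{0\}$. Then $W_0=\{0\}\times\mathbb S$ is contained in $\Lambda$: given $\tau$, take $0\ne\xi\in\ker\tau$, or $\xi=\tau^{-1}e$ with $0\ne e\in E$. We call $W_0$ and the spaces $\Lambda_\xi$ *slices*.

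**Lemma 2.6.** *Let $K$ be $E$-stable, $D$ a slice and $y\in W$. There is $y'\in K\cap(y+D)$ with $|y'-y|\le c\operatorname{dist}(y,K)$, where $c$ depends only on $\alpha$.*

*Proof.* Let $\bar y\in K$ be nearest to $y=(h,\tau)$, and choose $G\in\mathcal M$ with $\bar y\in\operatorname{gph}G\subset K$. If $D=W_0$, take $y'=(h,G(h))$. If $D=\Lambda_\xi$, solve the strongly monotone equation $G(h+a\odot\xi)\xi=\tau\xi$, and take the corresponding point of the graph. In both cases $\omega(y'-y)=0$. Hence

$$
\alpha|y'-\bar y|^2\le\omega(y'-\bar y)-\omega(y'-y)\le\tfrac12|y-\bar y|\,\big(2|y'-\bar y|+|y-\bar y|\big),
$$

and the estimate follows. □

**Lemma 2.7.** *Let $K$ be $E$-stable and $k\in K\cap(\Lambda+N(K))$. Then $K+k\subset K$. Moreover, $K_k=\operatorname{cl}(K+\mathbb Rk)$ is $E$-stable, and $N(K_k)\supset N(K)+\mathbb Rk$.*

*Proof.* We may assume $k\in\Lambda_\xi$. Let $y\in K$ and $t\ge1$. Since $\operatorname{dist}(y+tk,K)\le|y|$, Lemma 2.6 gives $y_t\in K\cap(y+\Lambda_\xi)$ with $|y_t-y-tk|\le c|y|$. By (K1), $y+(y_t-y)/t\in K$. Letting $t\to\infty$ shows $y+k\in K$.

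Thus $K_k$ is the closure of the increasing union of the sets $K-tk$. It inherits (K2) by the Arzelà–Ascoli theorem. To check (K1), let $y_1,y_2\in K_k$ with $y_1-y_2\in\Lambda_{\xi'}$. Then $\operatorname{dist}(y_i+tk,K)\to0$. Lemma 2.6 gives $y_i^t\in K\cap(y_i+tk+\Lambda_{\xi'})$ with $y_i^t-tk\to y_i$. The segment between $y_1^t$ and $y_2^t$ lies in $K$. Subtracting $tk$ and passing to the limit proves (K1). The assertion on $N(K_k)$ is immediate. □

**Lemma 2.8.** *Let $K$ be $E$-stable and $y\notin K$. There is an $E$-stable cone $K'\supset K$ with $y\notin K'$ and $N'=N(K')\supset N(K)$ such that*

$$
K'\cap(D+N')\subset N'-\mathbb R_+y\quad\text{for every slice }D\text{ with }y\in D+N'.\tag{2.8}
$$

*Proof.* Among the $E$-stable cones with the first three properties, choose one for which $\dim N'$ is maximal. Suppose that (2.8) fails for $D$. By (K1), $C=K'\cap(D+N')$ is a closed convex cone.

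Consider the convex set of linear functionals $l$ on $D+N'$ that vanish on $N'$ and satisfy $l(y)<0$. Separating $y$ from $C$ gives a member $l_0$ that is nonnegative on $C$. Separating a point of $C$ from $N'-\mathbb R_+y$, and adding a small multiple of $l_0$, gives a member $l_1$ that is negative somewhere on $C$. The minimum of $l$ over the unit vectors of $C\cap N'^\perp$ is continuous in $l$. So some $l$ between $l_0$ and $l_1$ is nonnegative on $C$ and vanishes at a point $k\in C\setminus N'$.

Since $l(y+tk)=l(y)<0$, the distance from $y+tk$ to $C$ has a positive lower bound independent of $t$. By Lemma 2.6, so does its distance to $K'$. Therefore $y\notin K'_k$, and Lemma 2.7 contradicts the maximality of $\dim N'$. □

**Theorem 2.9.** *Let $d\in\{2,3\}$ and let $K$ be $E$-stable. Suppose that*

- *(a) $E=\mathbb R^d$, or*
- *(b) $E=m^\perp$ with $m\ne0$, and some element of $N(K)$ has a positive definite strain component $M$.*

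*Then $K$ is convex.*

*Proof.* Both hypotheses are preserved when $K$ is replaced by a cone $K'$ from Lemma 2.8. We write $N=N(K)$ and denote by $N_1\subset\mathbb S$ the space of strain components of $N$. Fix $G\in\mathcal M$ with $G(0)=0$ and $\operatorname{gph}G\subset K$, and put $\gamma(h)=(h,G(h))$. In case (b), the function $t\mapsto m\cdot G((a+tm)\odot\xi)\xi$ is continuous and strongly monotone. Hence

$$
\text{for all }a\text{ and }\xi\ne0\text{ there is }t\in\mathbb R\text{ with }\gamma((a+tm)\odot\xi)\in\Lambda_\xi.\tag{2.9}
$$

*Step (1): $W_0\cap\operatorname{conv}K\subset K$.* Let $y=(0,\tau_0)\notin K$. We may assume that $K$ itself satisfies (2.8). It suffices to show that $Q=N_1^\perp$ is trivial. Indeed, then $W_0+N=W$, so $K$ lies in the convex set $N-\mathbb R_+y$, which does not contain $y$.

Since $y$ has strain component zero, (2.8) implies:

$$
\text{if }y\in\Lambda_\xi+N\text{ and }\gamma(h)\in\Lambda_\xi+N,\text{ then }h\in N_1.\tag{2.10}
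$$

In case (a) this applies to every $h=a\odot\xi$, so $Q=\{0\}$. In case (b) we prove two implications for $\xi\neq0$.

(i) *If $m\cdot\tau_0\xi=0$, then $Q\xi\cap E=\{0\}$.* Here $y\in\Lambda_\xi$. Let $q\in Q$ with $e=q\xi\in E$. By (2.9) and (2.10), $(e+tm)\odot\xi\in N_1$ for some $t$. Thus $0=(e+tm)\cdot q\xi=|e|^2$.

(ii) *If $\xi\perp Qm$, then $Q\xi=\{0\}$.* The hypothesis says that $h=m\odot\xi\in N_1$. By (2.8) with $D=W_0$, there are $t_\pm\ge0$ with $n_\pm=\gamma(\pm h)+t_\pm y\in N$. The functional $l(h',\tau)=m\cdot\tau\xi=h:\tau$ satisfies $l(\gamma(h))>0>l(\gamma(-h))$. Therefore $l(n_+)>0$ if $l(y)\ge0$, and $l(n_-)<0$ otherwise. In either case, every pair $(a\odot\xi,\tau)$ lies in $\Lambda_\xi+N$. Now (2.10) gives $a\odot\xi\in N_1$ for all $a$, that is, $Q\xi=\{0\}$.

Suppose $Q\ne\{0\}$. Every nonzero $q\in Q$ satisfies $q:M=0$, so it is indefinite and has rank at least two. By (ii), it vanishes on $R^\perp$, where $R=Qm$. Hence $\dim R\ge2$. Fix a hyperplane $P\subset(\tau_0m)^\perp$ of $\mathbb R^d$.

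If $R=\mathbb R^d$, choose $q\in Q$ with $0\ne qm\perp P$. Then $q\xi\in E$ for all $\xi\in P$. By (i), $q$ vanishes on $P$, so its rank is at most one. This is a contradiction.

Otherwise $d=3$ and $\dim R=2$. Then $\dim Q\ge2$, and every nonzero $q\in Q$ has kernel exactly $R^\perp$. For $\xi\in P\setminus R^\perp$, the space $Q\xi$ therefore has dimension at least two. It meets the plane $E$ nontrivially, which contradicts (i).

*Step (2): $\Lambda\cap\operatorname{conv}K\subset K$.* Suppose that $y=(h,\tau)\in\Lambda_\xi\cap\operatorname{conv}K$ and $y\notin K$. Again we may assume (2.8). These properties persist when an element of $N\cap\Lambda_\xi$ is added to $y$.

By Step (1), $h\notin N_1$. It follows that *no point of $K\cap\Lambda_\xi$ has strain component $h$*. Indeed, such a point would equal $n-ry$ with $n\in N$ and $r\ge0$, and then $(1+r)h\in N_1$. In case (a), however, $\gamma(h)$ is such a point.

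In case (b), (2.9) gives $k=\gamma(h+t\,m\odot\xi)\in K\cap\Lambda_\xi$. Write $k=n-ry$ with $n\in N\cap\Lambda_\xi$ and $r\ge0$. Replacing $y$ by

$$
y-\frac{n}{1+r}=\frac{y-k}{1+r},
$$

we may assume that $h$ is a multiple of $m\odot\xi$. It is nonzero because $h\notin N_1$. Then $\Lambda_\xi=\{(a\odot\xi,\tau'):h:\tau'=0\}$.

By Step (1), $y+\gamma(-h)\in K\cap W_0$. Lemma 2.7 shows that

$$
\gamma(h)+t\,(y+\gamma(-h))\in K\quad\text{for all }t\ge0 .
$$

These points have strain component $h$. Since $h:G(h)>0>h:G(-h)$ and $h:\tau=0$, one of them lies in $\Lambda_\xi$. This is a contradiction.

*Step (3): Conclusion.* Let $y_1,y_2\in K$. By Lemma A.1, there is $(c_1,c_2)\ne0$ with $k=c_1y_1+c_2y_2\in\Lambda+N$.

If $c_1c_2<0$, then (K1) applies to $|c_1|y_1$ and $|c_2|y_2$. Otherwise we may take $c_1,c_2\ge0$. Then $k\in K$ by Step (2), and $\mathbb R_+y_i+\mathbb R_+k\subset K$ for $i=1,2$ by Lemma 2.7. In both cases $\mathbb R_+y_1+\mathbb R_+y_2\subset K$. □

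We now return to the cones (2.7). Define the acoustic tensor by $C_\xi a=(\mathbb C(a\odot\xi))\xi$; it is positive definite for $\xi\neq0$. Consider the following conditions at a point $x$.

- (C0) $T(x)$ is convex.
- (C1) $d\le3$ and $E(x)=\mathbb R^d$.
- (C2) $d\le3$, $\dim E(x)=d-1$, $Y(x)$ is pressure-insensitive, and $\mathbb C^{-1}(x)I$ is positive definite.
- (C3) $Y(x)$ is the von Mises set, $x\in\mathcal B$, and $q\xi\cdot C_\xi^{-1}e\ne0$ for some $e\in E(x)$ and $\xi\ne0$, with $q$ from (2.5).

**Proposition 2.10.** *Each of (C0)–(C3) implies $\overline{\operatorname{conv}}\,T(x)\subset\Theta_xK(x)$.*

*Proof.* This is trivial under (C0). Under (C1) and (C2) it follows from Lemma 2.5 and Theorem 2.9. For (C2), note that (2.1) gives $\hat\sigma_x(h+t\mathbb C^{-1}I)=\hat\sigma_x(h)+tI$, so $(\mathbb C^{-1}I,I)\in N(\operatorname{gph}F_x)$.

Under (C3), we may assume $q\xi\cdot C_\xi^{-1}e>0$. By (2.5), $h_-=-C_\xi^{-1}e\odot\xi$ satisfies $q:h_-<0$ and $F_x(h_-)\xi=-e$. Let $h_+=a\odot\xi$ solve $F_x(h_+)\xi=e$. If $q:h_+\le0$, then (2.5) would give $h_+=-h_-$, which is impossible. Hence $q:h_+>0$.

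The points $y_\pm=(h_\pm,F_x(h_\pm))$ differ by an element of $\Lambda_\xi$. By (2.5), the graph of $F_x$ is the union of the two sets $N_0+\mathbb R_+y_\pm$, where $N_0=\{(h,\mathbb Ch):q:h=0\}$. Lemma 2.5 shows that $K(x)$ contains its convex hull. □

**Lemma 2.11.** *For the von Mises set and $x\in\mathcal B$, condition (C3) holds if $E(x)=\mathbb R^d$, or if $E(x)\ne\{0\}$ and $\mathbb C(x)$ is isotropic.*

*Proof.* In the first case, take $\xi$ with $q\xi\ne0$ and $e=q\xi$.

In the second case, $q$ is nonzero and trace-free. In terms of the Lamé constants, $C_\xi^{-1}$ is a positive multiple of $|\xi|^2I-c\,\xi\otimes\xi$, with $c=(\lambda_L+\mu_L)/(\lambda_L+2\mu_L)>0$. Let $0\ne e\in E(x)$. If (C3) fails, then

$$
|\xi|^2\,\xi\cdot qe=c\,(\xi\cdot e)(\xi\cdot q\xi)\quad\text{for all }\xi .
$$

Taking $\xi\perp e$ shows that $qe$ is parallel to $e$. Cancelling $\xi\cdot e$ then shows that $q$ is a multiple of $I$, a contradiction. □

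## 3 Strong Stationarity for the Upper-Level Problem

### 3.1. The Optimality System

Let $z\in U_{\rm ad}$, let $\mathcal T$ be the closure in $U$ of the convex cone $\mathbb R_+(U_{\rm ad}-z)$, and let $j$ be the reduced objective. By Lemma 2.2,

$$
j'(z;\delta z)=(J_\sigma,\delta\sigma)+(J_\chi,\delta\chi)+\langle J_u,\delta u\rangle+(J_z,\delta z),
$$

where $J_z=(J_f,J_g)$. This expression is continuous in $\delta z$. Every local minimizer is therefore *B-stationary*:

$$
j'(z;\delta z)\ge0\quad\text{for all }\delta z\in\mathcal T.\tag{3.1}
$$

We call $z$ *strongly stationary* if there are adjoint stresses $(\zeta,\psi)\in S^2$, an adjoint displacement $w\in V$ and a multiplier $\eta\in S$ such that

$$
\mathbb C^{-1}\zeta+\eta-\varepsilon(w)=-J_\sigma,\qquad\mathbb H^{-1}\psi+\eta=-J_\chi,\tag{3.2a}
$$

$$
(\zeta,\varepsilon(v))=\langle J_u,v\rangle\quad\text{for all }v\in V,\tag{3.2b}
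$$

$$
(J_z+L^\star w,\delta z)\ge0\quad\text{for all }\delta z\in\mathcal T,\tag{3.3}
$$

$$
\eta:\delta s-(\zeta+\psi):\delta p\le0\quad\text{for all }(\delta s,\delta p)\in T(x),\text{ for a.a. }x.\tag{3.4}
$$

Condition (3.4) says that $(\eta,-\zeta-\psi)$ is a regular normal to $\operatorname{gph}\mathcal N_{Y(x)}$.

For the von Mises set, (2.4) shows that (3.4) is equivalent to the existence of functions $\theta$ and $\mu$ with

$$
\eta=\lambda(\zeta+\psi)^D+\theta s^D,\qquad\mu=s^D:(\zeta+\psi),\qquad\mu\lambda=0,\qquad\theta\,\phi(s)=0,\tag{3.5a}
$$

$$
\theta\ge0\quad\text{and}\quad\mu\ge0\quad\text{a.e. on }\mathcal B.\tag{3.5b}
$$

Both belong to $L^2(\Omega)$, since $s^D$ is bounded and $\theta=\eta:s^D/\tilde\sigma_0^2$ where $\phi(s)=0$. The C-stationarity system of Herzog et al. [2012] has $\theta\mu\ge0$ in place of (3.5b).

### 3.2. Relaxation and Existence of Multipliers

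A measurable field of subspaces $E(x)$ is a *field of free directions* at $z$ if

$$
\mathcal E\times\{0\}\subset\mathcal T,\qquad\text{where }\mathcal E=\{\delta f\in L^2(\Omega;\mathbb R^d):\delta f(x)\in E(x)\text{ a.e.}\}.
$$

We fix such a field and assume (3.1). The argument has three steps.

1. We replace the linearized material law in (3.1) by an exact penalty term.
2. We show that the penalty may be measured from the laminated laws.
3. We use Proposition 2.10 and a separation argument.

**Step (1).** For $\delta f\in\mathcal E$, testing (3.1) with $\pm(\delta f,0)$ gives $|(J_f,\delta f)|\le c\|L(\delta f,0)\|_{V'}$. By the Hahn–Banach theorem, there is $w_1\in V$ with

$$
(J_f+w_1,\delta f)=0\quad\text{for all }\delta f\in\mathcal E.\tag{3.6}
$$

Let $V_0=\{v\in V:v(x)\perp E(x)\text{ a.e.}\}$. This is the annihilator of $L(\mathcal E\times\{0\})$, so the closure of the latter space in $V'$ is $V_0^\perp$.

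We call $(y,\delta z)$ *balanced* if $\delta z\in\mathcal T$ and $y=(\varepsilon(v),\tau)$, where $v\in V$, $\tau\in S$ and

$$
(\tau,\varepsilon(v_0))=\langle L\delta z,v_0\rangle\quad\text{for all }v_0\in V_0 .
$$

The balanced pairs form a convex cone. With $(\delta s,\delta p)=\Theta y$, define the bounded linear functional

$$
\mathcal I(y,\delta z)=\langle J_u,v\rangle+(J_\sigma-\varepsilon(w_1),\tau)-(J_\chi,\mathbb H\delta p)+(J_z+L^\star w_1,\delta z).
$$

Finally, put $\rho_n(x,h,\tau)=\min_{i\le n}|\tau-G_i(x,h)|$. These functions are Lipschitz in $(h,\tau)$, uniformly in $n$ and $x$.

**Lemma 3.1.** *There is $c_0>0$ such that $\mathcal I(y,\delta z)+c_0\|\rho_0(y)\|\ge0$ for all balanced pairs.*

*Proof.* Let $\ell=(\tau,\varepsilon(\cdot))\in V'$, and write $y_\ell=(\varepsilon(v_\ell),F(\varepsilon(v_\ell)))$ for the solution of (2.3). Since $\ell-L\delta z\in V_0^\perp$, there are $\delta f_k\in\mathcal E$ such that $\delta z_k=\delta z+(\delta f_k,0)\in\mathcal T$ satisfies $L\delta z_k\to\ell$. By (3.6),

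$$
\mathcal I(y_{L\delta z_k},\delta z)=j'(z;\delta z_k)\ge0 .
$$

Hence $\mathcal I(y_\ell,\delta z)\ge0$. Strong monotonicity gives $\alpha\|\varepsilon(v-v_\ell)\|\le\|\tau-F(\varepsilon(v))\|$. So $\|y-y_\ell\|\le c\|\rho_0(y)\|$, and the claim follows. □

**Step (2).**

**Proposition 3.2.** *There is $c_1>0$ such that all balanced pairs satisfy*

$$
\mathcal I(y,\delta z)+c_1\big\|\operatorname{dist}(y(\cdot),K(\cdot))\big\|\ge0.\tag{3.7}
$$

*Proof.* We show by induction that Lemma 3.1 holds for every $\rho_n$, with the same constant $c_0$. Suppose that it holds for $\rho_n$, and let $G_{n+1}$ be the laminate with parameters $\beta$ and $\xi$.

Let $(y,\delta z)$ be balanced, with $y=(h,\tau)$. Using (2.6), define $\hat y=y'(h)-y''(h)$ on the set where $\rho_{n+1}(y)<\rho_n(y)$, and $\hat y=0$ elsewhere. Then $\hat y\in S^2$ and $\hat y(x)\in\Lambda_\xi(x)$.

Let $\kappa$ be the $1$-periodic function equal to $1-\beta$ on $[0,\beta)$ and to $-\beta$ on $[\beta,1)$. Put $\kappa_k(x)=\kappa(k\,x\cdot\xi)$. On the set where $\rho_{n+1}(y)<\rho_n(y)$, the field $y+\kappa_k\hat y$ differs from $y'(h)$ or from $y''(h)$ by $(0,\tau-G_{n+1}(h))$. Therefore

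$$
\rho_n(y+\kappa_k\hat y)\le\rho_{n+1}(y)\quad\text{a.e. in }\Omega .
$$

By Lemma A.2, there are $y_k\in\varepsilon(V)\times\varepsilon(V_0)^\perp$ with $\|y_k-\kappa_k\hat y\|\to0$. In particular $y_k\rightharpoonup0$, and $(y+y_k,\delta z)$ is balanced. Hence

$$
0\le\limsup_{k\to\infty}\big[\mathcal I(y+y_k,\delta z)+c_0\|\rho_n(y+y_k)\|\big]\le\mathcal I(y,\delta z)+c_0\|\rho_{n+1}(y)\|.
$$

This completes the induction. By dominated convergence, the inequality also holds for $\inf_n\rho_n$. That function is uniformly Lipschitz and vanishes on $K(x)$, which gives (3.7). □

**Step (3).** We can now prove the main result.

**Theorem 3.3.** *Let $z$ be a local minimizer of (P), or merely B-stationary, and let $E$ be a field of free directions at $z$.*

*(a) If at almost every $x\in\Omega$ one of (C0)–(C3) holds, then $z$ is strongly stationary.*

*(b) More generally, suppose that one of (C0)–(C3) holds at almost every point of a measurable set $\Omega_*$. Let $\tilde T$ be a measurable field of nonempty closed convex cones, with $\tilde T=\overline{\operatorname{conv}}\,T$ on $\Omega_*$ and $\tilde T\subset T$ elsewhere. Then (3.2)–(3.4) has a solution with $\tilde T$ in place of $T$.*

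*Conversely, every strongly stationary control is B-stationary.*

*Proof.* It suffices to prove (b) and the converse. By Propositions 2.10 and 3.2, the continuous sublinear functional $\Phi(X)=c_2\|\operatorname{dist}(X,\tilde T)\|$ on $S^2$ satisfies

$$
\mathcal I(y,\delta z)+\Phi(\Theta y)\ge0
$$

for all balanced pairs, provided $c_2$ is large enough. Separate the open strict epigraph of $\Phi$ from the convex cone of all points $(\Theta y,-\mathcal I(y,\delta z))$. The separating hyperplane passes through the origin, and it is not vertical because $\Phi$ is finite. We obtain a linear minorant $(\eta,-\pi)\in S^2$ of $\Phi$ such that

$$
\mathcal I(y,\delta z)+(\eta,\delta s)-(\pi,\delta p)\ge0\quad\text{for all balanced pairs}.\tag{3.8}
$$

This minorant is nonpositive on all square integrable selections of $\tilde T$. By localization, it lies in the polar cone of $\tilde T(x)$ for almost all $x$.

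Define $\psi=-\mathbb H(J_\chi+\eta)$ and $\zeta=\pi-\psi$. Then (3.4) holds for $\tilde T$, and so does the second equation of (3.2a). Inserting $\delta p=\varepsilon(v)-\mathbb C^{-1}\tau$ and $\delta s=\tau-\mathbb H\delta p$ turns (3.8) into

$$
\langle J_u,v\rangle-(\zeta,\varepsilon(v))+\big(J_\sigma+\eta+\mathbb C^{-1}\zeta-\varepsilon(w_1),\tau\big)+(J_z+L^\star w_1,\delta z)\ge0 .
$$

Since $v$ is arbitrary, (3.2b) follows. Next take $\delta z=0$ and any $\tau\perp\varepsilon(V_0)$. The space $\varepsilon(V_0)$ is closed by Korn's inequality, so the coefficient of $\tau$ equals $\varepsilon(w_0)$ for some $w_0\in V_0$. With $w=w_0+w_1$, this is the first equation of (3.2a). Finally, for $\delta z\in\mathcal T$, take $\tau=F(\varepsilon(v_{L\delta z}))$. Then $(\varepsilon(w_0),\tau)=\langle L\delta z,w_0\rangle$, and we obtain (3.3).

For the converse, (3.2) and Lemma 2.2 give

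$$
j'(z;\delta z)=(\zeta+\psi,\delta p)-(\eta,\delta s)+(J_z+L^\star w,\delta z).
$$

This is nonnegative on $\mathcal T$ by (3.3) and (3.4). □

### 3.3. Pointwise Constraints on the Volume Force

Let $Z(x)\subset\mathbb R^d$ be nonempty, closed, convex and measurable in $x$. Let $G_{\rm ad}$ be any convex set of tractions, and consider

$$
U_{\rm ad}=\{(f,g)\in U:f(x)\in Z(x)\text{ a.e.},\ g\in G_{\rm ad}\}.\tag{3.9}
$$

Let $E(x)$ be the largest subspace contained in the tangent cone of $Z(x)$ at $f(x)$. This measurable field consists of free directions. Indeed, for $\delta f\in\mathcal E$, the quotients $(\operatorname{proj}_{Z(x)}(f+t\delta f)-f)/t$ are bounded by $|\delta f|$ and converge pointwise to $\delta f$ as $t\downarrow0$.

A *vertex* of $Z(x)$ is a point whose tangent cone contains no line. We call $Z(x)$ *smooth* if it has a unique supporting hyperplane at each boundary point. In that case $\dim E(x)\ge d-1$.

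**Corollary 3.4.** *Every local minimizer of (P) with the constraints (3.9) is strongly stationary if one of the following holds for almost all $x$.*

1. *$d\le3$, $Z(x)$ is smooth, $Y(x)$ is pressure-insensitive, and $\mathbb C^{-1}(x)I$ is positive definite.*
2. *$Y$ is the von Mises set, $\mathbb C(x)$ is isotropic, and $Z(x)$ has no vertex.*
3. *$Z(x)=\mathbb R^d$, and either $d\le3$ or $Y$ is the von Mises set.*

*For the von Mises set, isotropic $\mathbb C$ and arbitrary $Z$, every local minimizer satisfies (3.2), (3.3) and (3.5a), with $\theta,\mu\ge0$ at almost every point of $\mathcal B$ where $f(x)$ is not a vertex of $Z(x)$.*

*Proof.* Cases (1)–(3) follow from Theorem 3.3(a) and Lemma 2.11. For the last assertion, use Theorem 3.3(b) with $\tilde T(x)=\{(\delta s,0):s^D:\delta s=0\}$ at those points of $\mathcal B$ where $E(x)=\{0\}$. □

Case (3) sharpens Theorem 3.16 of Herzog et al. [2012] in its own setting. The condition on $\mathbb C^{-1}I$ in case (1) holds for all isotropic and cubic materials, where this matrix is a positive multiple of $I$. The condition on $Z$ in case (2) cannot be relaxed, as we show next.

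**Proposition 3.5.** *Let $d\ge2$, and let $Z_0\subset\mathbb R^d$ be a closed convex set with a vertex. There is a problem (P) with a homogeneous isotropic von Mises material, a quadratic tracking objective, and smoothly varying translates $Z(x)$ of $Z_0$, whose unique global minimizer is not strongly stationary.*

*Proof.* We may place the vertex at $0$. Since the tangent cone there is pointed, there is $e\in\mathbb R^d$ with $e\cdot a\ge|a|$ for all $a\in Z_0$. Let $\Omega$ be the unit ball, $\Gamma_N=\emptyset$, $\mathbb C=\mathrm{id}$ and $\mathbb H=k_1\mathrm{id}$.

Choose a trace-free $A\in\mathbb S$ with $|A|=\tilde\sigma_0$. Choose a smooth function $\varrho$, equal to $1$ near $0$ and to $0$ near $1$, with $0\le-r\varrho'(r)\le1$. Put $u_0(x)=\varrho(|x|)Ax$. Then $\nabla u_0$ is the product of $A$ and a symmetric matrix with eigenvalues $\varrho$ and $\varrho+r\varrho'$, both in $[-1,1]$. So $|\varepsilon(u_0)^D|\le\tilde\sigma_0$, with equality near the origin.

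Thus $u_0$ is the state for $f_0=-\operatorname{div}\varepsilon(u_0)$, with $p=0$ and $s=\varepsilon(u_0)$, and $\mathcal B$ contains a ball. Set

$$
Z(x)=f_0(x)+Z_0,\qquad J=\tfrac12\|u-u_0-f_0\|^2+\tfrac12\|f-f_0+k_2e\|^2 .
$$

*Optimality.* Let $f_0+\Delta f$ be admissible, and let $\Delta u$, $\Delta\sigma$ and $\Delta p$ be the changes of the state. Here (2.1) gives $p=(h-\operatorname{proj}_Yh)/(1+k_1)$. Hence $\Delta p=\mathbb B\,\varepsilon(\Delta u)$ for a measurable tensor field with $|\mathbb B|\le1/(1+k_1)$.

The operator $-\operatorname{div}\varepsilon$ is an isomorphism from $W_0^{1,d+1}$ onto $W^{-1,d+1}$ on the ball, see Giaquinta and Martinazzi [2012, Section 7.1]. For $k_1$ large, a Neumann series therefore yields a solution $v\in W_0^{1,d+1}$ of

$$
-\operatorname{div}\big((\mathrm{id}-\mathbb B^\top)\varepsilon(v)\big)=f_0 .
$$

Its $L^\infty$ norm is bounded independently of $\mathbb B$, and we take $k_2$ to be this bound. Then

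$$
(f_0,\Delta u)=(\varepsilon(v),\Delta\sigma)=(v,\Delta f)\le k_2(e,\Delta f).
$$

Expanding $J$ gives $j(f_0+\Delta f)-j(f_0)\ge\frac12\|\Delta f\|^2$.

*Failure of strong stationarity.* Suppose that (3.2) and (3.5) hold. Then $\theta=0$ outside $\mathcal B$, $\zeta=\varepsilon(w)-\theta s^D$ and $\psi=-k_1\theta s^D$. By (3.2b), $\zeta'=\zeta+\varepsilon(u_0)$ is orthogonal to $\varepsilon(V)$, so $(\theta s^D,\zeta')=-\|\zeta'\|^2$. On $\mathcal B$ we have $\mu=s^D:\zeta'-\tilde\sigma_0^2(1+k_1\theta)$. Therefore

$$
0\le(\theta,\mu)=-\|\zeta'\|^2-\tilde\sigma_0^2\int_{\mathcal B}\theta(1+k_1\theta)\,\mathrm dx .
$$

This forces $\zeta'=0$ and $\theta=0$. Then $\mu=-\tilde\sigma_0^2$ on $\mathcal B$, which contradicts (3.5b). □

**Remark 3.6.** For isotropic von Mises materials, Corollary 3.4 and Proposition 3.5 determine exactly which shapes of $Z$ guarantee strong stationarity for all data. We do not decide whether (C2) is sharp, that is, whether for $d=3$ one free direction suffices for all pressure-insensitive yield sets, or two for all yield sets.

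## A Results on Wave Directions and Oscillations

**Lemma A.1.** *Let $d\in\{2,3\}$ and $y_i=(h_i,\tau_i)\in W$ for $i=1,2,3$.*

*(a) If $E=\mathbb R^d$, there is $(c_1,c_2)\ne0$ with $c_1y_1+c_2y_2\in\Lambda$.*

*(b) If $E=m^\perp$ and $h_3$ is positive definite, there is $c\in\mathbb R^3$ with $(c_1,c_2)\ne0$ and $\sum_ic_iy_i\in\Lambda$.*

*Proof.* (a) The trace (for $d=2$) and the middle eigenvalue (for $d=3$) of $c_1h_1+c_2h_2$ are odd continuous functions on the unit circle. At a zero, the matrix has the form $a\otimes a-a'\otimes a'=(a+a')\odot(a-a')$.

(b) Let $d=2$. For a unit vector $\xi$, define $t(\xi)$ by $\xi^\perp\cdot(h_1+t(\xi)h_3)\xi^\perp=0$. Then $h_1+t(\xi)h_3\in\mathbb R^2\odot\xi$. The function $m\cdot(\tau_1+t(\xi)\tau_3)\xi$ is odd and continuous, so it has a zero.

Let $d=3$, and write $(h(c),\tau(c))=\sum_ic_iy_i$. Over the points $([c],[\xi])$ of $\mathbb{RP}^2\times\mathbb{RP}^2$, let $\mathcal L_1$ and $\mathcal L_2$ be the two tautological line bundles. Their first Stiefel–Whitney classes $x_1,x_2$ generate the cohomology ring $\mathbb Z_2[x_1,x_2]/(x_1^3,x_2^3)$. The spaces $\mathbb R^3\odot\xi$ form a subbundle of the trivial bundle $\mathbb S$, isomorphic to three copies of $\mathcal L_2$. Let $\mathcal Q$ be the quotient bundle. Then

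$$
\big(h(c)\bmod\mathbb R^3\odot\xi,\ \ m\cdot\tau(c)\xi\big)
$$

defines a section of the rank-four bundle $(\mathcal L_1^*\otimes\mathcal Q)\oplus(\mathcal L_1\otimes\mathcal L_2)^*$. By the Whitney product formula, the total Stiefel–Whitney class of this bundle is

$$
(1+x_1)^6(1+x_1+x_2)^{-3}(1+x_1+x_2)=(1+x_1^2)(1+x_1^2+x_2^2),
$$

where we used $(1+x_1+x_2)^4=1$. The component of degree four is $x_1^2x_2^2\ne0$. A bundle with nonzero top class has no nowhere vanishing section, see Milnor and Stasheff [1974, §4]. At a zero of our section, $\sum_ic_iy_i\in\Lambda_\xi$. Moreover $(c_1,c_2)\ne0$, since $h_3$ has rank three. □

The next lemma needs no regularity of $E(x)$ beyond measurability.

**Lemma A.2.** *Let $\kappa$ be bounded, measurable and $1$-periodic with mean zero, and let $\kappa_k(x)=\kappa(k\,x\cdot\xi)$ with $\xi\neq0$. If $\hat y=(a\odot\xi,\tau)\in S^2$ and $\tau(x)\xi\in E(x)$ a.e., then the distance in $S^2$ from $\kappa_k\hat y$ to $\varepsilon(V)\times\varepsilon(V_0)^\perp$ tends to zero.*

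*Proof.* For the strain component, we may assume $a\in C_c^\infty(\Omega;\mathbb R^d)$ by density. If $\tilde\kappa$ is a periodic primitive of $\kappa$, then

$$
\varepsilon\big(k^{-1}\tilde\kappa(k\,x\cdot\xi)\,a\big)=\kappa_k\,a\odot\xi+O(1/k).
$$

For the stress component, we must show that $(\kappa_k\tau,\nabla v_k)\to0$ for every bounded sequence $v_k$ in $V_0$. Since $\kappa_k\tau\rightharpoonup0$, we may pass to a subsequence and subtract its weak limit. So we assume $v_k\to0$ in $L^2$ and almost everywhere. Complete $\xi_1=\xi/|\xi|$ to an orthonormal basis, and write

$$
\tau:\nabla v_k=\sum_{i=1}^d\tau\xi_i\cdot\partial_{\xi_i}v_k .
$$

For $i\ge2$ we have $\partial_{\xi_i}\kappa_k=0$. For $\varphi\in C_c^\infty(\Omega;\mathbb R^d)$, this gives

$$
(\kappa_k\varphi,\partial_{\xi_i}v_k)=-(\kappa_k\partial_{\xi_i}\varphi,v_k)\to0 .
$$

By density, the left-hand side also tends to zero for $\varphi=\tau\xi_i$.

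For $i=1$, put $e=\tau\xi_1$, so that $e\cdot v_k=0$ a.e. for all $k$. For a finite index set $\mathcal J$, let $\Omega_{\mathcal J}$ be the set where $(v_j(x))_{j\in\mathcal J}$ is a basis of $\operatorname{span}\{v_k(x):k\in\mathbb N\}$. These countably many measurable sets cover $\Omega$. On $\Omega_{\mathcal J}$ we have

$$
v_k=\sum_{j\in\mathcal J}c_{kj}v_j .
$$

By inversion of the Gram matrix, the coefficients $c_{kj}$ are smooth functions of $v_k$ and $(v_j)_{j\in\mathcal J}$, and they tend to zero a.e. as $k\to\infty$.

Sobolev functions are approximately differentiable almost everywhere, and the approximate derivative equals the weak one, see Evans and Gariepy [1992, Section 6.1.3]. We may therefore differentiate this identity at almost every density point of $\Omega_{\mathcal J}$. Multiplication by $e(x)$ removes the derivatives of the coefficients and leaves

$$
e\cdot\partial_{\xi_1}v_k=\sum_{j\in\mathcal J}c_{kj}\,e\cdot\partial_{\xi_1}v_j\to0\quad\text{a.e. on }\Omega_{\mathcal J}.
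$$

The functions $e\cdot\partial_{\xi_1}v_k$ are equi-integrable, because $e\in L^2$ and $\nabla v_k$ is bounded in $L^2$. By Vitali's theorem they tend to zero in $L^1(\Omega)$, which finishes the proof. □

## References

T. Betz and C. Meyer. Second-order sufficient optimality conditions for optimal control of static elastoplasticity with hardening. *ESAIM: Control, Optimisation and Calculus of Variations*, 21(1):271–300, 2015.

J. C. de los Reyes, R. Herzog, and C. Meyer. Optimal control of static elastoplasticity in primal formulation. *SIAM Journal on Control and Optimization*, 54(6):3016–3039, 2016.

J. C. de los Reyes and P. Quiloango. Optimal control of a nonsmooth PDE arising in the modeling of shear-thickening fluids. arXiv:2203.02911, 2022.

L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

M. Giaquinta and L. Martinazzi. *An Introduction to the Regularity Theory for Elliptic Systems, Harmonic Maps and Minimal Graphs*. Edizioni della Normale, second edition, 2012.

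F. Harder and G. Wachsmuth. M-stationarity for a class of MPCCs in Lebesgue spaces. arXiv:2110.11693, 2021.

R. Herzog, C. Meyer, and G. Wachsmuth. C-stationarity for optimal control of static plasticity with linear kinematic hardening. *SIAM Journal on Control and Optimization*, 50(5):3052–3082, 2012.

R. Herzog, C. Meyer, and G. Wachsmuth. B- and strong stationarity for optimal control of static plasticity with hardening. *SIAM Journal on Optimization*, 23(1):321–352, 2013.

B. Kirchheim and J. Kristensen. On rank one convex functions that are homogeneous of degree one. *Archive for Rational Mechanics and Analysis*, 221:527–558, 2016.

F. Mignot. Contrôle dans les inéquations variationelles elliptiques. *Journal of Functional Analysis*, 22(2):130–185, 1976.

J. W. Milnor and J. D. Stasheff. *Characteristic Classes*. Princeton University Press, 1974.

R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, 1998.

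H. Scheel and S. Scholtes. Mathematical programs with complementarity constraints: Stationarity, optimality, and sensitivity. *Mathematics of Operations Research*, 25(1):1–22, 2000.

L. Tartar. *The General Theory of Homogenization*. Springer, 2009.

G. Wachsmuth. Strong stationarity for optimal control of the obstacle problem with control constraints. *SIAM Journal on Optimization*, 24(4):1914–1932, 2014.
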